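# Polynomial Bounds for Single-Run Gradient Estimates in Stochastic Networks without Comparators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose event times are built from independent durations by max, min and + are considered. We assume that the durations have sufficiently smooth densities, that no event can be displaced by more than $K$ places in the order of events, and that there is no comparator, that is, no pair of events passing on both its minimum and its maximum. We prove that critical paths then coalesce, with an exponential tail on a scale polynomial in $K$ and in a regularity constant of the durations. Neither stationarity nor convexity is required. Closed single-class networks of first-come, first-served single-server queues have no comparators. For these, under irreducible Markov routing and Lipschitz and fourth-moment conditions, one run started with all customers at the observed node estimates the steady-state gradients of waiting, total and cycle times with mean square error at most $B/M$. Here $M$ is the number of observed services, and $B$ is polynomial in the numbers of nodes and customers, the hitting times of the routing, and the regularity constant. An example shows that with comparators an unbiased sample gradient can have a nondegenerate limit law.

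## 1. Introduction

Simulation is often the only way to obtain the gradient of a network performance measure. Infinitesimal perturbation analysis (IPA) does this by differentiating one simulated path. Krivulin [10] observed that the sample performance functions of activity, reliability and queueing networks are built from the input durations by max, min and +. He deduced that their sample gradients are unbiased when the durations are independent, continuous and suitably Lipschitz in the parameter. His motive was efficiency: the mean square error then decreases in inverse proportion to the number of runs.

Unbiasedness does not tell us how much simulation a large network needs, or whether a long run is of any use. The answer depends on how long a small delay of one event takes to be *realized*, so that it delays all later events equally, or *lost*. Cao [2, 3] developed this idea and proved that one of the two eventually happens in broad classes of networks. The usual arguments wait for a special event, such as the gathering of all customers at one node, and this can take exponentially long.

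This paper gives a polynomial bound for durations with smooth densities. It depends on the structure only through the width of the network, and it holds whenever one local pattern of max and min, the comparator, is absent. In particular, it applies to the closed queueing networks of [10] with any routing table that visits all nodes regularly. For irreducible Markov routing, and under moment conditions, it follows that ordinary single-run IPA estimates steady-state gradients with polynomially many simulated events. To my knowledge, no such bound was known for closed networks with general routing and non-exponential service times.

The proof compares two estimates of the rate at which ties between events decide the fate of a perturbation. A deformation of the path shows that this rate must be high if critical paths stay apart. The absence of comparators provides a monotonicity that forces it to be low. The first step is of Mermin–Wagner type, as is the proof by Dembin, Elboim and Peled [4] of coalescence in first-passage percolation. Geodesics are optimal among all paths, but critical paths have no such property when both max and min occur. The second step replaces optimality. It adapts the classical square-root bound on the total influence of a monotone Boolean function [13].

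Section 2 describes the networks, and Section 3 establishes their algebraic properties. Section 4 states the assumptions on the durations and discusses earlier approaches. The coalescence theorem is proved in Section 5. Section 6 applies it to gradient estimates.

## 2. Stochastic Networks and Related Performance Measures

### 2.1. General Network

A network consists of activities $1,\dots,n$. For each activity $v$ we are given a family of sets of activities, closed under taking supersets, at which $v$ is *ready*. We call $v$ *running* at $X$ if it is ready at $X$ and $v\notin X$. Activity $v$ starts at the first time $b_v\ge0$ at which it is ready at the set of completed activities. It completes at time
$$t_v=b_v+\tau_v,\qquad \tau_v>0 .$$
This is essentially the antimatroid model of Glasserman and Yao [9].

A sequence $v_1,\dots,v_k$ is *feasible* if each $v_l$ is running at $X_{l-1}=\{v_1,\dots,v_{l-1}\}$. The sets $X_l$ are then also called feasible. We always assume that $1,\dots,n$ is feasible. Thus the least uncompleted activity is always running, and every activity is eventually completed. The order of completion is a feasible sequence.

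**Definition 1.** The network has *width at most* $K$, where $K\ge1$ is an integer, if $|v_k-k|\le K$ in every feasible sequence.

**Definition 2.** Let $u\ne u'$ be running at a feasible set $X$. An activity is a *min-successor* of $(X,u,u')$ if it is ready at both $X\cup\{u\}$ and $X\cup\{u'\}$, but not at $X$. It is a *max-successor* if it is ready at $X\cup\{u,u'\}$, but at neither $X\cup\{u\}$ nor $X\cup\{u'\}$. The triple is a *comparator* if it has successors of both kinds.

**Definition 3.** Put $t_u=0$ for $u\le0$. A *local difference at* $v$ is a difference of two expressions formed by max and min from the times $t_u$ with $|u-v|\le K$.

Our performance measures are averages of local differences and ratios of such averages.

### 2.2. Activity Network

Here an activity is ready when all its predecessors are complete. There are no min-successors, and hence no comparators. If $u$ must precede $v$ whenever $v-u>K$, the width is at most $K$. Fork–join systems and production lines with finite buffers are usually modelled in this way.

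### 2.3. Queueing Network

Consider $L$ single-server nodes with unlimited buffers and first-come, first-served discipline. There are $N$ customers of one class, all initially at node 1, which is the node under observation. As in [10], a routing table specifies the destination of the $k$th departure from each node.

The activities are the services. Service $k$ at node $a$ is ready when service $k-1$ there is complete (if $k>1$) and the node has received at least $k$ customers, counting the initial ones.

To number the services, let one customer follow the table from node 1 while the others wait. This gives a walk $a_1=1,a_2,\dots$, and activity $v$ is the service at its $v$th step. Let $e_j$ be the number of the $j$th service at node 1. The activities $e_j,\dots,e_{j+1}-1$ form the $j$th *tour*. A similar decomposition into routes was used by Baccelli and Foss [1].

Let $\alpha_j,\beta_j,\delta_j$ be the times of the $j$th arrival, service initiation and departure at node 1, with $\alpha_1=\dots=\alpha_N=\delta_0=0$. The basic quantities are
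$$\delta_j-\alpha_j,\qquad \beta_j-\alpha_j,\qquad \delta_j-\beta_j,\qquad \delta_j-\delta_{j-1}. \tag{1}$$
Their averages over $j\le M$ are the average total, waiting, service and cycle times. Dividing the first three averages by the fourth gives the other measures of [10]: the average number of customers, the average queue length and the utilization.

## 3. Algebraic Properties of the Networks

We begin with a known representation [9, 10].

**Lemma 1.** *Each $t_v$ is a finite expression in the durations and the operations max, min and $+$.*

*Proof.* The times satisfy
$$t_v=\tau_v+\min_{X}\max_{u\in X}t_u,$$
where $X$ ranges over the sets at which $v$ is ready, and an empty maximum is zero. Iterate these equations from the value $+\infty$. By monotonicity the iterates never fall below the true times. By induction, after $k$ iterations they are exact for the first $k$ completed activities. So $n$ iterations suffice. ∎

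We will often use the following *genericity* property: if the durations have a joint density, different linear forms in them with integer coefficients almost surely take different values. Each $t_v$ is the sum of $\tau_v$ and the durations of some activities completed earlier. Hence there are almost surely no ties.

The *parent* of $v$ is then the activity whose completion starts $v$. Following parents back to time zero gives the *critical path* $\gamma_v$, which includes $v$. We have
$$t_v=\sum_{z\in\gamma_v}\tau_z,\qquad \frac{\partial t_v}{\partial\tau_z}=1\{z\in\gamma_v\}. \tag{2}$$

**Lemma 2.** *In a network of width at most $K$ the following hold.*

1. *The activities running at $X_{k-1}$ lie in $[k-K,k+K]$. There are at most $3K$ of them.*
2. *If $u<v-2K$, then $u$ precedes $v$ in every feasible order.*
3. *An activity and its parent differ by at most $3K$. An activity without a parent is at most $K+1$.*
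4. *Deleting the activities greater than $n'$, where $n'\ge v+2K$, changes neither $t_v$ nor $\gamma_v$.*

*Proof.* A running activity can be appended to a feasible sequence, which gives the first statement. The next two follow by comparing positions. Finally, $v$ has position at most $v+K$, so all activities started before its completion are at most $v+2K$. ∎

Deleting the last activities does not increase the width or create a comparator. The next lemma is the only place where the absence of comparators enters directly.

**Lemma 3.** *Let a network have no comparators. Let the feasible orders $\pi,\pi'$ differ by an exchange of consecutive activities $u,u'$, which follow the set $X$. Define the* donor *of each order to be the earlier of $u,u'$ if $(X,u,u')$ has a min-successor, and the later otherwise.*

*Then $\gamma_u$ and $\gamma_{u'}$ are the same in both orders. For every $i$, either $\gamma_i$ is the same in both orders, or in each order it consists of the critical path of the donor followed by a common segment disjoint from $X$.*

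*Proof.* A parent can change only for an activity that is ready at $X\cup\{u,u'\}$ but not at $X$. If it is ready at $X\cup\{u\}$ and not at $X\cup\{u'\}$, its parent is $u$ in both orders. The symmetric case is the same. There remain the successors. They are all of one kind, so in each order their parent is the donor. Now trace $\gamma_i$ backwards until it first meets a successor, if it does. ∎

**Lemma 4.** *Consider the first $n$ activities of the queueing network.*

1. *There are no comparators.*
2. *A feasible set that does not contain $e_j$ is a subset of $\{1,\dots,e_j-1\}$.*
3. *Suppose that any $h$ consecutive terms of $a_1,\dots,a_n$ include all nodes, and put $K=13hLN$. Then the width is at most $K$, and the quantities (1) are local differences at $e_j$ whenever $e_j\le n$.*

*Proof.* (1) Let service $k$ at node $a$ be a min-successor of $(X,u,u')$. The earlier services at $a$ belong to both $X\cup\{u\}$ and $X\cup\{u'\}$, hence to $X$. So $a$ is empty at $X$, and $u,u'$ are services at other nodes, both routed to $a$.

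A max-successor must be affected by both $u$ and $u'$. At most one of them is at its node, so the other is routed to that node, which is therefore $a$. But service $k$ is the only uncompleted service at $a$ that is ready at $X\cup\{u,u'\}$, and it is not a max-successor.

(2) At $X=\{1,\dots,e_j-1\}$ all customers are at node 1, and only $e_j$ is running. In any feasible sequence, the first term outside $X$ is ready at a subset of $X$. It is therefore running at $X$ and equals $e_j$.

(3) Given a feasible set $X$, let $f_a$ be the least uncompleted activity at node $a$, or $n+1$ if there is none. Let $f<f'$ be consecutive distinct values among these numbers, and put $U=\{a:f_a\ge f'\}$.

The set $X$ contains every move of the walk out of $U$ with number less than $f'$. It contains only moves into $U$ with number less than $f$. Entries and exits alternate along the walk, and the net outflow of customers from $U$ is at most $N$. Hence at most $N+1$ exits have numbers in $[f,f')$.

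Any $2h$ consecutive steps contain an exit, so $f'-f\le2h(N+2)$. Consequently $\max f_a-\min f_a\le K_0=6hLN$. Both $|X|+1$ and every running activity lie between these extremes. Thus the width is at most $K_0$.

For $j>N$, the time $\alpha_j$ is the $(j-N)$th smallest completion time among the services routed to node 1, and $\delta_{j-N}\le\alpha_j\le\beta_j$. Activities less than $e_{j-N}-2K_0$ precede $e_{j-N}$. Activities from $e_j$ onwards complete after $\beta_j$, by (2). So $\alpha_j$ is a fixed order statistic of times with numbers in $[e_j-Nh-2K_0,e_j]$. An order statistic is a max–min expression [10, Lemma 1].

For $j\le N$ we have $\alpha_j=t_0$ and $e_j\le K$. Finally, $\delta_j=t_{e_j}$ and $\beta_j=\max(\alpha_j,\delta_{j-1})$. ∎

## 4. Sample Estimates of the Gradient

Fix $q\in(1,2]$ and $J\ge1$, and put $\kappa=1-1/q$. We write $\|\cdot\|_q$ for the $L^q$ norm. Constants $C$ and $c$ depend only on $q$ and may change from line to line.

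**Definition 4.** A positive duration $\tau$ is *regular* if it has a density $p$ that is locally absolutely continuous on $(0,\infty)$, and
$$E\tau\le J,\qquad \|(1+\tau)s\|_q\le J,\qquad\text{where } s=p'(\tau)/p(\tau).$$

Regularity gives $\int|p'|\le J$. Thus $p$ extends continuously to zero, vanishes at infinity, and is bounded by $J$. For suitable $q$ and $J$, the definition covers exponential and lognormal laws, gamma and Weibull laws with shape at least one, and triangular laws with an interior mode. It excludes densities with a jump at a positive point, such as uniform ones.

When gradients are discussed, $\theta$ ranges over an open set $\Theta$ in a Euclidean space, and we assume the following.

**Condition (G).** We have $\tau_v=\tau_v(\theta,\omega_v)$ with independent $\omega_v$. Each $\tau_v$ is almost surely Lipschitz on $\Theta$ with a constant $\lambda_v(\omega_v)$. At each $\theta$ it is regular and almost surely differentiable, and $\|\tau_v\|_4,\|\lambda_v\|_4\le J$.

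By (2), a local difference $y$ almost surely agrees, near the given durations, with a linear form in them having coefficients $0,\pm1$. The sample gradient $\nabla y$ is the same form in the $\nabla\tau_v$. Dominated convergence gives $E\nabla y=\nabla Ey$, as in [6, 10].

There are three established ways to control long runs.

- *Regeneration* gives consistency of IPA [7, 8]. However, in a cycle of $N$ identical exponential servers with $N$ customers, the stationary law is uniform on $\binom{2N-1}{N}$ states. The states with a single busy server, at which all perturbations are realized or lost, are therefore exponentially rare.
- *Memory loss* for max-plus systems [11, 12] rests on the occurrence of a special product of matrices. It does not by itself bound the waiting time for that product in terms of the dimension.
- *Coupling estimators*, such as the recent one of Wang and Rhee [15], take a tail bound for the coupling time as a hypothesis.

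The next section proves such a tail bound directly.

## 5. A Theoretical Background of Perturbation Realization

Until the closing example, the network has width at most $K$ and no comparators. We use the following condition.

**Condition (R$_m$).** The durations $\tau_v$, $v>m$, are independent and regular. The vector $(\tau_1,\dots,\tau_m)$ is independent of them and has an arbitrary joint density.

Assume (R$_m$), and put $r=n-m$ and $m'=m+K$. The activities $1,\dots,m$ are among the first $m'$ to complete. Fix $z\le m$. Call $v$ *red* if $z\in\gamma_v$, and let its *colour* $\chi_v$ be the indicator of this event.

We first change coordinates. The *cell* of a feasible order $\pi=(v_1,\dots,v_n)$ is parametrized by the gaps
$$g_k=t_{v_k}-t_{v_{k-1}}>0,\qquad t_{v_0}=0 .$$
Each $\tau_v$ is the sum of the gaps during which $v$ runs. This linear map is triangular with unit diagonal, and every positive vector of gaps occurs. So the density $\rho_\pi(g)$ on the cell is the joint density of the durations. Critical paths and colours are constant on a cell.

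For $k>m'$, the density is absolutely continuous in $g_k$, vanishes as $g_k\to\infty$, and satisfies
$$\frac{\partial\rho_\pi}{\partial g_k}=\rho_\pi Z_k,\qquad Z_k=\sum_{v\text{ running at }X_{k-1}}s_v .$$
Here $s_v$ is the variable $s$ of Definition 4 for $\tau_v$. By Lemma 2, $\|Z_k\|_q\le3KJ$.

Call the set $g_k=0$ the *face* $(\pi,k)$. For any bounded function $G$ on the cell that does not depend on $g_k$, integration in $g_k$ gives
$$\int_{(\pi,k)}G\rho_\pi=-E\big[GZ_k\,1\{\text{the order is }\pi\}\big]. \tag{3}$$

A face with $k\ge m'+2$ is *exchangeable* if $v_k$ is running at $X_{k-2}$. It is then paired with $(\pi',k)$, where $\pi'$ is obtained by exchanging $v_{k-1}$ and $v_k$. At corresponding points of paired faces, all start and completion times agree, and so do the densities. The common integral of the density is the *mass* of the pair.

Let $I_i$ be the total mass of the pairs for which $i$ has different colours in the two orders.

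**Lemma 5.** *For every activity $i$, we have $I_i\le CK^2Jr^{1-\kappa}$.*

*Proof.* If $(\pi,k)$ is exchangeable, let $\sigma_k(\pi)$ be the colour of the donor of $\pi$ minus that of the donor of $\pi'$. Otherwise put $\sigma_k(\pi)=0$. This number depends only on $v_1,\dots,v_k$, and $\sigma_k(\pi')=-\sigma_k(\pi)$.

Since $z\in X_{k-2}$, Lemma 3 shows that $\chi_i(\pi)-\chi_i(\pi')$ is either zero or $\sigma_k(\pi)$. Therefore
$$|\chi_i(\pi)-\chi_i(\pi')|=\sigma_k(\pi)\chi_i(\pi)+\sigma_k(\pi')\chi_i(\pi').$$
Summing over pairs and using (3), we get
$$I_i=-E\Big[\chi_i\sum_{k\ge m'+2}\sigma_kZ_k\Big]\le\Big\|\sum_{k\ge m'+2}\sigma_kZ_k\Big\|_q. \tag{4}$$

The variable $\sigma_kZ_k$ is determined by $\tau_1,\dots,\tau_{k+K}$. Let $G$ be a bounded function of $\tau_1,\dots,\tau_{k-K-2}$. These activities are among the first $k-2$ to complete. Hence $G$ does not depend on $g_k$ and agrees on paired faces. By (3) and the antisymmetry of $\sigma_k$, we have $E[G\sigma_kZ_k]=0$.

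Thus the terms in (4) are martingale differences along each residue class of $k$ modulo $2K+2$. For martingale differences $\zeta_l$, the von Bahr–Esseen inequality [14] states that
$$E\Big|\sum_l\zeta_l\Big|^q\le2\sum_lE|\zeta_l|^q. \tag{5}$$
It follows that $I_i\le(2K+2)(2r)^{1/q}\,3KJ$. ∎

**Lemma 6.** *If $i,j\ge n-3K$, then*
$$P(z\in\gamma_i\setminus\gamma_j)\le CK^3J^2r^{-\kappa^2/2}.$$

*Proof.* We may assume $r\ge10K$, since otherwise the bound is trivial. Let $A=\{z\in\gamma_i\setminus\gamma_j\}$ and $t_*=t_{v_{m'}}$. Let $\nu(t)$ be the number of completions up to time $t$.

For $t<t_i$, denote by $\gamma_i(t)$ the member of $\gamma_i$ running at time $t$. Put $\gamma_i(t)=n$ for $t\ge t_i$. The width bound gives
$$|\gamma_i(t)-\nu(t)|\le4K, \tag{6}$$
and the same holds for $j$.

*Step 1: the deformation.* Fix $\ell\ge1$. For $x\ge0$, let $\psi_x$ be the symmetric tent function of height one on $[t_*+x,t_*+x+\ell]$. Define
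$$\Phi_x=1_A\int\psi_x(t)\big(\gamma_j(t)-\gamma_i(t)\big)\,dt .$$
By (6), $|\Phi_x|\le4K\ell$.

We move the $k$th completion time with velocity $V_k=\psi_x(t_{v_k})\chi_{v_k}$, which is zero for $k\le m'$. On $A$, all members of $\gamma_i$ completed after $t_*$ are red, and no member of $\gamma_j$ is red. Within a cell, the derivative of $\Phi_x$ along this motion is therefore $1_A\int\psi_x^2\,d\gamma_i(t)$, where the integral is a sum over jumps.

The gap $g_k$ has velocity $V_k-V_{k-1}$. The product rule gives, almost everywhere on each cell,
$$\sum_{k>m'}\frac{\partial}{\partial g_k}\big[\rho_\pi\Phi_x(V_k-V_{k-1})\big]=\rho_\pi\Big(1_A\int\psi_x^2\,d\gamma_i+\Phi_xS_x\Big), \tag{7}$$
where
$$S_x=\sum_{v:\,t_v>t_*}\chi_v\zeta_v(x),\qquad \zeta_v(x)=\psi_x'(t_v)+\big(\psi_x(t_v)-\psi_x(b_v)\big)s_v .$$
Here we used that every activity other than $z$ has the colour of its parent.

*Step 2: the faces.* Each summand on the left of (7) is bounded in absolute value by a constant times $\rho_\pi(1+|Z_k|)$. Integrate it first in $g_k$, and then sum over $k$ and all cells. Only terms on the faces $g_k=0$ remain.

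On a face with $k=m'+1$, both velocities vanish. On any other nonexchangeable face, $v_{k-1}$ is the parent of $v_k$, so $V_k=V_{k-1}$.

On paired faces, $V_k-V_{k-1}$ has opposite signs. It vanishes unless the exchanged activities have different colours. In that case, by Lemma 3, the paths $\gamma_i$ and $\gamma_j$ agree in the two orders unless $i$ or $j$ changes colour. If both paths agree, so does $\Phi_x$, and the two terms cancel.

Thus only the pairs counted in $I_i$ or $I_j$ contribute. On them, $\Phi_x$ jumps by at most $8K\ell$, and $\int_0^\infty\psi_x(t)\,dx\le\ell/2$. Put $W(t)=\int_0^\infty\psi_x(t)^2dx$. Integration over $x$ yields
$$E\Big[1_A\int W\,d\gamma_i\Big]\le E\int_0^\infty|\Phi_xS_x|\,dx+4K\ell^2(I_i+I_j). \tag{8}$$

*Step 3: the cost of the deformation.* Since $|\psi_x'|=2/\ell$ on the support of $\psi_x$, Minkowski's inequality gives
$$\|\zeta_v\|_{L^a(dx)}\le2\ell^{1/a-1}(1+\tau_v|s_v|),\qquad a\in\{1,q\}. \tag{9}$$
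The activities with $b_v<t_*<t_v$ lie in a fixed set of at most $3K$ numbers greater than $m$. By (9), they contribute at most $CK^2J\ell$ to the expectation on the right of (8).

Let $S_x^+$ be the part of $S_x$ with $b_v\ge t_*$. Reveal $\tau_1,\dots,\tau_m$, and then the other durations in order of starting, breaking ties by number. Just before $\tau_v$ is revealed, we know $v$, $b_v$, $\chi_v$, whether $b_v\ge t_*$, and, if so, $t_*$. The conditional density of $\tau_v$ is still its own density $p_v$. Moreover,
$$\int_0^\infty\frac{d}{du}\Big[\big(\psi_x(b_v+u)-\psi_x(b_v)\big)p_v(u)\Big]du=0 .$$
Hence $S_x^+$ is a sum of martingale differences. By (5) and (9),
$$\Big(E\int_0^\infty|S_x^+|^qdx\Big)^{1/q}\le CJr^{1-\kappa}\ell^{-\kappa}.$$

On the other hand, $\Phi_x=0$ for $x\ge t_{v_n}-t_*$, and $E(t_{v_n}-t_*)\le\sum_{v>m}E\tau_v\le rJ$. Therefore
$$\Big(E\int_0^\infty|\Phi_x|^{1/\kappa}dx\Big)^\kappa\le4K\ell(rJ)^\kappa .$$
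Hölder's inequality now gives
$$E\int_0^\infty|\Phi_xS_x|\,dx\le CK^2J\ell+CKJ^2r\ell^{1-\kappa}. \tag{10}$$

*Step 4: the main term.* The function $W$ vanishes up to $t_*$, increases to $\ell/3$ at $t_*+\ell$, and is constant afterwards. Integration by parts and (6) give
$$\int W\,d\gamma_i=\int_{t_*}^{t_*+\ell}W'(t)\big(n-\gamma_i(t)\big)dt\ge\frac\ell3\big(n-\nu(t_*+\ell)-4K\big).$$

At most $3K$ activities run at once. So the sum of $\min(\tau_v,1)$ over those started in $[t_*,t_*+\ell]$ is at most $3K(\ell+1)$. Whether $v$ starts in this interval is independent of $\tau_v$, and $E\min(\tau_v,1)\ge1/(2J)$ because $p_v\le J$. The expected number of these activities is thus at most $6KJ(\ell+1)$.

Adding those already running, we get $E[\nu(t_*+\ell)-m]\le CKJ\ell$. The left side of (8) is therefore at least $\frac\ell3\big(rP(A)-CKJ\ell\big)$.

Combining this with (8), (10) and Lemma 5, we obtain
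$$P(A)\le CK^3J^2\big(\ell^{-\kappa}+\ell r^{-\kappa}\big).$$
It remains to take $\ell=r^{\kappa/2}$. ∎

We can now state the main result. Let $D_m$ be the least integer $r\ge0$ such that $\gamma_i\cap[1,m]$ is the same for all activities $i\ge m+r$. By (2), an infinitesimal perturbation of $\tau_1,\dots,\tau_m$ shifts the completion times of all these activities equally.

**Theorem 7.** *Let a network have width at most $K$ and no comparators, and assume (R$_m$). There is an integer $R\le C(K^5J^2)^{2/\kappa^2}$, depending only on $K,J,q$, such that*
$$P(D_m>r)\le2^{1-r/R}\qquad\text{for all }r\ge0 .$$

*Proof.* Let $r_0>3K$. Let $E_m$ be the event that $\gamma_i\cap[1,m]$ is the same for all activities $i$ in the window $[m+r_0,m+r_0+3K]$. By Lemma 2, the critical path of any greater activity, traced backwards, enters this window before it reaches $[1,m]$. So $E_m$ implies $D_m\le r_0$.

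If $E_m$ fails, the intersections differ for two neighbours $i,j$ in the window. Consider the last members of their paths in $[1,m]$. If both exist and each lies on the other path, they coincide, and so do the intersections. Hence one such member $z$ lies on only one path. By Lemma 2, $m-3K<z\le m$.

Delete the activities greater than $\max(i,j)+2K$ and apply Lemma 6. There are at most $18K^2$ ordered choices of $(z,i,j)$, so
$$P(E_m^c)\le CK^5J^2r_0^{-\kappa^2/2}.$$
Choose $r_0$ of order $(K^5J^2)^{2/\kappa^2}$ to make this at most $1/2$, and put $R=r_0+5K$.

The density of the first $m$ durations was arbitrary. The bound therefore holds conditionally on any event of positive probability determined by them. Also, $E_m$ is determined by the first $m+R$ durations. Applying the bound successively at $m,m+R,\dots$, we see that
$$E_m,\ E_{m+R},\ \dots,\ E_{m+(l-1)R}$$
all fail with probability at most $2^{-l}$. An event with an empty window holds trivially. Any one of these events implies $D_m\le lR$. ∎

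Finite perturbations are realized on a polynomial scale as well.

**Corollary 8.** *Under the conditions of Theorem 7, replace $\tau_m$ by $\tau_m+\Delta>0$, and let $d_v$ be the resulting change in $t_v$. Suppose that $(\tau_1,\dots,\tau_m,\Delta)$ is independent of the later durations, and that $(\tau_1,\dots,\tau_{m-1},\tau_m+x\Delta)$ has a density for every $x\in[0,1]$. Then, with $B=(2KJ)^c$,*
$$P(d_v\text{ is not constant over }v\ge m+r)\le B(1+E|\Delta|)e^{-r/B}.$$

*Proof.* We may assume $0<E|\Delta|<\infty$. Fix $i$ with $l=\lfloor(i-m)/3\rfloor\ge10K$, and put $\varepsilon=2^{-l/(2R)}$. Consider three events, the last two referring to the original durations:

- (a) $|d_u-d_{u'}|<\varepsilon$ for all $u,u'\ge m+l$;
- (b) $|t_u-t_{u'}|>\varepsilon$ for all distinct $u,u'\in[m+l,m+4l]$;
- (c) $D_{m+2l}\le l$.

Let a superscript $x$ refer to the duration $\tau_m+x\Delta$. Lemma 1 and (2) give $d_v=\Delta\int_0^11\{m\in\gamma_v^x\}\,dx$ almost surely. The largest difference in (a) is thus at most $|\Delta|\int_0^11\{D_m^x>l\}\,dx$. Weighting the probability law by $|\Delta|$ preserves (R$_m$) for each $x$. By Theorem 7 and Markov's inequality, (a) fails with probability at most $2\varepsilon E|\Delta|$.

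On the event $t_u\le t_{u'}\le t_u+\varepsilon$, the times $t_u$ and $b_{u'}$ have the values they would have with $\tau_{u'}=\infty$. So $\tau_{u'}$ lies in an interval of length $\varepsilon$ determined by the other durations. Hence (b) fails with probability at most $(3l+1)^2J\varepsilon$. By Theorem 7, (c) fails with probability at most $2\varepsilon^2$.

Suppose that all three events hold. By (a) and (b), the activities in $[m+l,m+4l]$ complete in the same order in both systems. By (c), $\gamma_i$ and $\gamma_{i+1}$ have a common last member $z$ in $[1,m+2l]$.

Let $v$ follow $z$ on either path, and let $u$ be its parent. All activities within $2K$ of $u$ lie in $[m+l,m+4l]$. By Lemma 2, the set completed before $u$ is then the same in both systems, so $u$ remains the parent of $v$. It follows that $d_i=d_z=d_{i+1}$.

Sum the failure probabilities over $i\ge m+r$. This proves the claim for $r\ge30K$. For smaller $r$ it is trivial when $c$ is large. ∎

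The condition on comparators cannot be dropped, even at width two.

**Example.** Let round $j$ consist of activities $2j-1$ and $2j$. Both activities of round 1 start at time zero. Activity $2j+2$ is ready when round $j$ is complete. Activity $2j+1$ is ready when at least one activity of round $j$ and all of round $j-1$ are complete.

If $j$ is the first incomplete round, the running activities and the next position all lie in $[2j-1,2j+1]$. So the width is at most two.

Take $\theta\in(2,3)$ and
$$\tau_{2j-1}=\theta+U_{2j-1},\qquad \tau_{2j}=1+U_{2j},$$
where the $U_v$ are independent with density $4\cos^2(2\pi u)$ on $[-\frac14,\frac14]$. Condition (G) holds with $q=2$ and a suitable $J$. Put $\xi_j=\tau_{2j-1}-\tau_{2j}>0$, $y_j=|t_{2j}-t_{2j-1}|$ and $y_0=0$. Each $y_j$ is a local difference.

By induction, the activities of each round start at the earlier and the later completion times of the previous round, and
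$$y_j=|y_{j-1}-\xi_j|\le\theta-\tfrac12<\tau_{2j+1}.$$
The last inequality ensures that the requirement on round $j-1$ never causes a delay. Thus the two critical paths of a round never meet, and $y_j$ is the classical reflected random walk.

Define $\epsilon_0=1$ and $\epsilon_j=\epsilon_{j-1}\operatorname{sign}(y_{j-1}-\xi_j)$. Then $\epsilon_jy_j=-\sum_{i\le j}\epsilon_{i-1}\xi_i$. Differentiating and summing, we get
$$\frac1M\sum_{j=1}^M\frac{dy_j}{d\theta}=\frac{M+1}{2M}-\frac1{2M}\Big(\sum_{j=0}^M\epsilon_j\Big)^2 .$$

Put $\mu=\theta-1$. Since $y_M$ is bounded,
$$\mu\sum_{j=0}^M\epsilon_j=-\sum_{j=1}^M\epsilon_{j-1}(\xi_j-\mu)+O(1).$$
The summands on the right are independent and identically distributed, because $\xi_j-\mu$ is symmetric. By the central limit theorem, the sample gradient converges in law to
$$\frac12-\frac{\operatorname{Var}\xi_1}{2\mu^2}\,Z^2,$$
where $Z$ is standard normal. It is unbiased for every $M$, yet it does not converge to a constant.

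## 6. Applications

We first bound the variance of one run, without any stationarity. For a random vector $Y$, write $\operatorname{Var}Y=E|Y-EY|^2$.

**Theorem 9.** *Let a network have width at most $K$ and no comparators, and assume (G). Let $y_v$ be a local difference at $v$, possibly zero, for $v=1,\dots,n$. Then, at every $\theta$,*
$$\operatorname{Var}\Big(\frac1n\sum_{v=1}^n\nabla y_v\Big)\le\frac{(2KJ)^c}{n}.$$

*Proof.* The coefficient of $\tau_z$ in $y_v$ vanishes if $z>v+3K$. For $z\le v-K$, it vanishes unless $D_z>v-K-z$. Weighting the law by $\lambda_z^4$ preserves (R$_z$), so Theorem 7 gives
$$\|\nabla y_v\|_4\le4KJ+J\sum_{r\ge0}2^{(1-r/R)/4}\le CJR .$$

Replace $\omega_m$ by an independent copy, and denote the new values by $\tilde y_v$. We have $\tilde y_v=y_v$ for $v<m-3K$. For $v\ge m+K$, Corollary 8 gives
$$P(\tilde y_v\ne y_v)\le3JBe^{-(v-m-K)/B}.$$

On the event $\tilde y_v=y_v$, the two linear forms coincide almost surely by genericity, and hence so do the gradients. By Hölder's inequality,
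$$\Big\|\sum_v(\nabla y_v-\nabla\tilde y_v)\Big\|_2\le CJR\sum_vP(\tilde y_v\ne y_v)^{1/4}\le(2KJ)^c .$$
The Efron–Stein inequality [5] bounds $\operatorname{Var}\sum_v\nabla y_v$ by half the sum, over $m$, of the squares of these norms. ∎

Lemma 4, with $n=e_M\le Mh$, gives the following consequence.

**Corollary 10.** *Consider the queueing network of Section 2.3 under (G), with a fixed routing table whose walk includes all nodes in any $h$ consecutive terms. The sample gradient of the average of any quantity in (1) over $j\le M$ is unbiased and has variance at most $(2hLNJ)^c/M$.*

We turn to the steady state. Let the routing decisions be independent of each other and of the services, and follow a fixed irreducible transition matrix. Let the integer $H$ bound all its mean first-passage and return times, counted in steps. At each node, let the services be independent copies of one random function of $\theta$.

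**Theorem 11.** *Consider the queueing network of Section 2.3 with these assumptions and (G). Let $y_j$ be any of the four quantities in (1). Then $F(\theta)=\lim_jEy_j$ exists and is differentiable on $\Theta$. At every $\theta$, almost surely,*
$$\frac1M\sum_{j\le M}y_j\to F(\theta),\qquad\frac1M\sum_{j\le M}\nabla y_j\to\nabla F(\theta),$$
*and for every $M\ge1$,*
$$E\Big|\frac1M\sum_{j\le M}\nabla y_j-\nabla F(\theta)\Big|^2\le\frac{(2LNHJ)^c}{M}.$$

*The sample gradients of the average number of customers, the average queue length and the utilization also converge almost surely to the gradients of their limits. Their errors exceed $x\in(0,1]$ with probability at most $(2LNHJ)^c/(Mx^2)$.*

*Proof.* In this proof, $B$ denotes a bound of the form $(2LNHJ)^c$.

The walk $(a_v)$ is a Markov chain. Its tours, together with their service inputs, are therefore independent and identically distributed. By Lemma 4, $y_j$ depends only on the first $j$ tours.

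For $r\le j$, let $y_j^{(r)}$ be the value of $y_r$ in a fresh network built from tours $j-r+1,j-r+2,\dots$. We claim that, for some $\eta>0$ depending only on $q$,
$$P\big(y_j\ne y_j^{(r)}\big)\le\varepsilon(r):=B\exp(-r^\eta/B). \tag{11}$$

First let $j\le2r$, and put $h=\lceil r^\eta\rceil$. From any node, the walk reaches a specified node within $2H$ steps with probability at least $1/2$. Hence, except with probability $2rhL\,2^{1-h/(2H)}$, any $h$ consecutive terms among the first $2rh$ include all nodes. Condition on such a walk. Then $e_j\le2rh$, and Lemma 4 applies to the first $e_j$ activities with $K=13hLN$.

Put $m=e_{j-r+1}$ and increase $\tau_m$ by $\Delta=\sum_{v<m}\tau_v$. The activities less than $m$ finish by time $\Delta$, because the least uncompleted activity is always running. So all customers gather at node 1 before $m$ completes. From that completion onwards, the modified network is a time shift of the fresh one. For $r>N$, its value of $y_j$ is therefore $y_j^{(r)}$.

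We have $E\Delta\le2rhJ$ and $e_j-m\ge r-1$. By Corollary 8, the conditional probability that $y_j\ne y_j^{(r)}$ is at most
$$B_0(1+2rhJ)\exp\big(-(r-1-K)/B_0\big),\qquad B_0=(2KJ)^{c_0},$$
where $c_0\ge1$ depends only on $q$. For $r\le K+1$, and in particular for $r\le N$, this bound is trivial.

Choose $\eta=1/(2c_0)$, so that $B_0\le B\sqrt r$. Absorbing powers of $r$ into the exponential proves (11) for $j\le2r$. For general $j$, compare successively $y_j^{(r)},y_j^{(2r)},y_j^{(4r)},\dots,y_j^{(j)}=y_j$. Each comparison has the form just treated. Summing the bounds and enlarging $B$ proves (11). Note that $\sum_r\varepsilon(r)^{1/12}$ and $\sum_r\varepsilon(r)^{1/6}$ again have bounds of the form $B$.

Put $Y_j=(y_j,\nabla y_j)$, and define $Y_j^{(r)}$ in the same way. On the event $y_j=y_j^{(r)}$, genericity shows that, almost surely, $Y_j=Y_j^{(r)}$ and the linear form of $y_j$ involves only the last $r$ tours.

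Let $\Lambda_l$ be the sum of $\tau_v+\lambda_v$ over tour $l$. The geometric tail of the tour length gives $\|\Lambda_l\|_4\le CHJ$. We have
$$|Y_j|\le\Lambda_j+\sum_{r=1}^{j-1}\Lambda_{j-r}1\{y_j\ne y_j^{(r)}\}.$$
Two applications of Hölder's inequality now give
$$\sup_j\|Y_j\|_3\le CHJ\Big(1+\sum_r\varepsilon(r)^{1/12}\Big)\le B,\qquad\|Y_j-Y_j^{(r)}\|_2\le2B\varepsilon(r)^{1/6}. \tag{12}$$

Since $Y_j^{(r)}$ has the law of $Y_r$, the means $EY_r$ converge uniformly on $\Theta$, with error at most $2B\varepsilon(r)^{1/6}$. Also $E\nabla y_j=\nabla Ey_j$, because the sum of the $\lambda_v$ over the first $j$ tours is an integrable Lipschitz bound. Uniform convergence of the gradients shows that $F$ is differentiable and $EY_j\to(F,\nabla F)$.

Next, $Y_{j+r}^{(r)}$ is independent of $Y_j$. By (12),
$$\big|E\langle Y_j-EY_j,\;Y_{j+r}-EY_{j+r}\rangle\big|\le2B^2\varepsilon(r)^{1/6}.$$
Summing the covariances and the errors of the means, we obtain
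$$E\Big|\frac1M\sum_{j\le M}Y_j-(F,\nabla F)\Big|^2\le\frac BM. \tag{13}$$

By (13) and the Borel–Cantelli lemma, the averages converge almost surely along $M=k^2$. The variables $k^{-2}\sum_{k^2<j\le(k+1)^2}|Y_j|$ have second moments of order at most $k^{-2}$, so they tend to zero almost surely. This gives convergence along all $M$.

The remaining three measures are ratios whose denominator tends to the mean cycle time. This limit is at least the mean service time at node 1, hence at least $1/(2J)$. The limits of all four averages and their gradients are bounded by $B$. Thus the quotient rule is Lipschitz, with a constant of the form $B$, within distance $1/(4J)$ of these limits. Almost sure convergence follows, and (13) with Chebyshev's inequality gives the error bound. ∎

A run up to the $M$th departure from node 1 contains at most $MH$ service completions on average. The recursions underlying Algorithms 3 and 4 of [10] update the sample gradients with a bounded number of vector operations per completion. Under the conditions of Theorem 11, accuracy $x\in(0,1]$ at a fixed confidence level therefore requires on average at most a constant times $(2LNHJ)^cx^{-2}$ simulated events. The exponents obtained here are large, and no claim is made that they are sharp.

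## References

1. F. Baccelli and S. Foss, Ergodicity of Jackson-type queueing networks, *Queueing Systems* 17 (1994).
2. X.-R. Cao, *Realization Probabilities: The Dynamics of Queuing Systems*, Springer, 1994.
3. X.-R. Cao, Event coupling and performance sensitivity analysis of generalized semi-Markov processes, *Adv. Appl. Probab.* 27 (1995).
4. B. Dembin, D. Elboim and R. Peled, Coalescence of geodesics and the BKS midpoint problem in planar first-passage percolation, arXiv:2204.02332.
5. B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981). For the general form, see S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford, 2013, Theorem 3.1.
6. P. Glasserman, *Gradient Estimation via Perturbation Analysis*, Kluwer, 1991.
7. P. Glasserman, Regenerative derivatives of regenerative sequences, *Adv. Appl. Probab.* 25 (1993).
8. P. Glasserman, J.-Q. Hu and S. G. Strickland, Strongly consistent steady-state derivative estimates, *Probab. Engrg. Inform. Sci.* 5 (1991).
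9. P. Glasserman and D. D. Yao, *Monotone Structure in Discrete-Event Systems*, Wiley, 1994.
10. N. Krivulin, Unbiased estimates for gradients of stochastic network performance measures, *Acta Appl. Math.* 33 (1993), 21–43.
11. J. Mairesse, Products of irreducible random matrices in the (max,+) algebra, *Adv. Appl. Probab.* 29 (1997).
12. G. Merlet, Memory loss property for products of random matrices in the (max,+) algebra, arXiv:math/0405452.
13. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
14. B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.* 36 (1965).
15. J. Wang and C.-H. Rhee, Unbiased derivative estimation for stationary mean of parameterized Markov chains, arXiv:2606.11487.
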